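# ASA - A Short Proof and a Correction of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

ASA, the Adaptive Scheduling Algorithm of Souza et al., learns queue waiting times in mini-batches. Its main theorem bounds the regret after $t$ steps by $4\eta(t)+\ln m+\sqrt{2t\ln(m/\delta)}$, where $m$ is the number of alternatives and $\eta(t)$ the number of mini-batches. We show that the theorem is false as printed, because its proof treats biased loss counters as unbiased. After either of two one-line corrections to the counters, we prove the inequality with smaller constants, using only the stopping rule and Azuma's inequality. For the uncorrected algorithm, we prove it deterministically for $m\le4$ and refute it for every $m\ge5$ when losses may depend on the past.

## 1 INTRODUCTION

A scientific workflow on a shared supercomputer can save time by requesting the resources for its next stage before the current stage ends. Doing so requires an estimate of the queue waiting time. ASA [1] draws this estimate from a distribution over $m$ alternatives, and revises the distribution whenever one alternative has accumulated too much loss.

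Let $a_s$ be the alternative, or *action*, drawn at step $s$, and let $\ell_s$ be the loss function at that step. Theorem 1 of [1] states that, with probability exceeding $1-\delta$, the regret against a fixed action $\bar a$ satisfies

$$
R_t:=\sum_{s=1}^t\ell_s(a_s)-\sum_{s=1}^t\ell_s(\bar a)\;\le\;4\eta(t)+\ln m+\sqrt{2t\ln(m/\delta)}. \tag{1}
$$

In this paper we replace the potential-function argument for (1) by a direct estimate on each mini-batch. We do not prove the printed statement in full, because it is false. It fails even with a constant waiting time and the loss function used in [1] (Section 4.1). We prove the following instead.

- **With corrected counters,** (1) holds for all $m$, $t$, $\delta$ and learning rates. In fact, the total loss itself is at most $2\eta(t)+\sqrt{2t\ln(1/\delta)}$ with probability at least $1-\delta$ (Theorem 1).
- **With the printed counters,** the same proof gives this bound with one explicit extra term. Also, $R_t\le m\,\eta(t)$ on every run, which gives (1) for $m\le4$ (Theorem 2). This range of $m$ cannot be enlarged (Section 4.2).

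The theorems and their proofs are in Appendix A, which depends only on the definitions in Section 3.

## 2 Background and Related Work

### 2.1 Related Work

ASA was introduced in [2] and is analysed in [1]. Its update is that of exponential weights [4]. The analysis in [1] follows the usual pattern for such methods [7]: bound a logarithmic potential from both sides, telescope, and apply Azuma's inequality [6]. A successor of ASA [3] uses a similar stopping rule, but its theorem concerns a probability-weighted risk rather than $R_t$. Qiao and Wu [8] study batches imposed by the environment. We know of no other proof of (1), and no earlier correction to it.

Our ingredients are not new. The fact that the weighted counters of a mini-batch total at most 2 already appears, squared, in [1], where it controls a second-order error term. Our observation is that it also controls the main term, which makes the potential unnecessary. The two corrected counters are those of Hedge [4] and the loss version of Exp3 [5]. Section 4.1 is the birthday problem, and Theorem 3 borrows the standard moment calculation for Morris's approximate counter [9].

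### 2.2 Challenge: Biased Counters

Write $p_s$ for the distribution of $a_s$. The potential argument in [1] measures the algorithm's loss at step $s$ by

$$
\sum_a p_s(a)\,I(a=a_s)\,\ell_s(a)=p_s(a_s)\,\ell_s(a_s).
$$

Just before applying Azuma's inequality, the proof drops the indicator and treats this quantity as the expected loss $\sum_a p_s(a)\ell_s(a)$. When $p_s$ is uniform, the first quantity is on average $m$ times smaller than the second. A valid proof must either pay for this difference or use counters for which it vanishes. Ours covers both options.

## 3 ASA: The Algorithm and Its Counters

In this section we fix the model and describe the printed counters and their two corrections.

### 3.1 Algorithm

The actions are $1,\dots,m$. We take $m\ge2$ and $0<\delta\le1$, since otherwise there is nothing to prove. Each loss vector $\ell_s\in[0,1]^m$ is fixed before $a_s$ is drawn and may depend on earlier steps. The range of the losses is left implicit in [1], whose own loss is 0 for the action closest to the true waiting time and 1 for all others. Our $a_s$ and $\bar a$ are written $\theta^{s-1}$ and $\bar\theta$ there.

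> **Algorithm 1.** Start with $p$ uniform. For mini-batches $k=1,2,\dots$:
>
> 1. Set the counter vector $L\in\mathbb R^m$ to zero.
> 2. While $\max_a L(a)\le1$, perform the next step $s$: draw $a_s$ from $p_s:=p$ and add a *charge* vector $c_s$ to $L$.
> 3. Multiply each $p(a)$ by $e^{-\gamma_kL(a)}$ and normalise.

The $\gamma_k$ are learning rates, and the proof in [1] uses $\gamma_k=1$. The number of mini-batches begun during steps $1,\dots,t$ is $\eta(t)$.

### 3.2 Charging Rules

Let $\mathbb E_s$ denote expectation conditional on everything determined before $a_s$ is drawn, including $\ell_s$. Define the weighted charge and its bias by

$$
Y_s=\langle p_s,c_s\rangle,\qquad b_s=\mathbb E_s\big[\ell_s(a_s)-Y_s\big].
$$

We consider three rules, where $e_a$ is the $a$-th unit vector. Under each of them, $0\le Y_s\le1$.

| Rule | Charge $c_s$ | $Y_s$ | Bias $b_s$ |
|---|---|---|---|
| Printed | $\ell_s(a_s)\,e_{a_s}$ | $p_s(a_s)\ell_s(a_s)$ | $\sum_a p_s(a)(1-p_s(a))\ell_s(a)$ |
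| Full | $\ell_s$ | $\langle p_s,\ell_s\rangle$ | $0$ |
| Weighted | $\ell_s(a_s)\,e_{a_s}/p_s(a_s)$ | $\ell_s(a_s)$ | $0$ |

The Printed rule is line 5 of the algorithm in [1]. The Full rule corresponds to deleting the indicators throughout the proof in [1]. It is available in the scheduling application, since the observed waiting time determines the loss of every action. The Weighted rule needs only the loss of the action drawn.

## 4 EVALUATION

In this section we test (1) under the Printed rule on two explicit loss sequences. In both, $\bar a=1$.

### 4.1 A Constant Waiting Time

Let action 1 always have loss 0, and let every other action always have loss 1. Take $m=1000$, $t=40$ and $\delta=0.1$, with any learning rates.

Consider the event that the first 40 draws are distinct and avoid action 1. As long as the draws are distinct, no counter exceeds 1, so $p$ stays uniform. The event therefore has probability

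$$
\prod_{j=1}^{40}\Big(1-\frac j{1000}\Big)\ge1-\frac{820}{1000}=0.18>\delta.
$$

On this event $R_t=40$ and $\eta(t)=1$, while the right side of (1) is

$$
4+\ln1000+\sqrt{80\ln10^4}<4+7+28=39.
$$

Hence Theorem 1 of [1] is false.

Larger constants would not repair it. With $m=t^3$ and $t\to\infty$, the corresponding event has probability tending to 1. On it $R_t=t$, whereas the right side of (1) is $O(\sqrt{t\ln t})$.

### 4.2 Sensitivity to the Number of Actions

If losses may react to earlier draws, five actions suffice.

**Proposition.** *Use the Printed rule with a constant learning rate $\gamma>0$, and let $0\le c<m-1/m$. There are losses in $\{0,1\}$ for which $(R_t-c\,\eta(t))/t$ converges almost surely to a positive constant. In particular, for $m\ge5$ one may take $c=4$, and then for every fixed $\delta$ the probability of (1) tends to zero.*

*Proof.* The losses follow a list of targets. The current target has loss 1 and all other actions have loss 0. When the target is drawn, which eventually happens almost surely, the next entry of the list replaces it.

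The list opens with $K\ge1$ copies of the block $(2,3,\dots,m,m)$. It then repeats forever a *cycle* consisting of the $m$ blocks

$$
(1,2,\dots,m,j),\qquad j=1,\dots,m.
$$

The first repetition within a block is its last entry, so each block is exactly one mini-batch.

Let $C(a)$ be the total charge to $a$ in completed mini-batches, so that $p(a)\propto e^{-\gamma C(a)}$. After the opening blocks, $C(a)-C(1)\ge K$ for all $a\ne1$. The first $j$ blocks of a cycle add $j$ or $j+1$ to each $C(a)$, and a whole cycle adds $m+1$ to each. Every cycle thus starts from the same $p$, so the cycles are independent and identically distributed, with finite mean length. Throughout them,

$$
p(1)\ge q:=\frac1{1+(m-1)e^{-\gamma(K-1)}}.
$$

In one cycle the algorithm uses $m$ mini-batches and loses $m(m+1)$. Action 1 is the target $m+1$ times, each time for a geometric number of steps with mean at most $1/q$. The mean increase of $R_t-c\,\eta(t)$ per cycle is therefore at least

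$$
m(m+1)-\frac{m+1}{q}-cm.
$$

As $K\to\infty$ this tends to $m^2-1-cm>0$. Fix $K$ so that it is positive. The strong law of large numbers, applied to the increases and to the cycle lengths, gives the claimed limit. The unfinished cycle does not affect it, since its length is almost surely $o(t)$. ∎

## 5 DISCUSSION

The proof of Theorem 1 has no potential, no expansion of the exponential and no telescoping. It never uses the update in line 3, so it applies however a positive distribution is chosen between mini-batches.

This also shows that (1) does not by itself establish learning, since $\eta(t)$ may grow linearly. For example, under the Full rule with the loss of [1] and $m\ge3$, every mini-batch lasts two steps.

The convergence that motivates [1] does hold for the printed algorithm when the waiting time is constant. Theorem 3 shows that the expected number of wrong estimates then grows at most logarithmically. Our counterexamples concern only the bound (1), and have no bearing on the measurements reported in [1].

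## 6 CONCLUSIONS

With either corrected counter, the regret bound for ASA follows from the stopping rule and one application of Azuma's inequality. With the printed counters, a constant positive learning rate and losses as in Section 3.1, it holds exactly when $m\le4$. For larger $m$, replacing the coefficient 4 by $m$ repairs it, and no coefficient below $m-1/m$ does.

## A Convergence of ASA

We use Azuma's inequality [6] in the following form. If $D_1,\dots,D_t$ are martingale differences with $|D_s|\le1$, then $\sum_s D_s\le\sqrt{2t\ln(1/\delta)}$ with probability at least $1-\delta$.

**Theorem 1.** *Run Algorithm 1 with any of the three rules and any learning rates. For every $t$ and $\delta$, with probability at least $1-\delta$,*

$$
\sum_{s=1}^t\ell_s(a_s)\le2\eta(t)+\sqrt{2t\ln(1/\delta)}+\sum_{s=1}^t b_s. \tag{2}
$$

*Under the Full and Weighted rules the last sum is zero, and with probability exceeding $1-\delta$, (1) holds for all $\bar a$ simultaneously.*

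*Proof.* Consider the steps of one mini-batch, up to time $t$. They share one distribution $p$. Just before the last of them every counter is at most 1, so the earlier steps contribute $\langle p,L\rangle\le1$ to $\sum_sY_s$. The last step contributes at most 1. Hence

$$
\sum_{s=1}^tY_s\le2\eta(t). \tag{3}
$$

The variables $D_s=\ell_s(a_s)-Y_s-b_s$ are martingale differences by the definition of $b_s$. They satisfy $|D_s|\le1$, because either $b_s=0$ or, under the Printed rule, both $\ell_s(a_s)-Y_s$ and $b_s$ lie in $[0,1]$. Adding Azuma's inequality to (3) gives (2).

For (1), apply (2) with $\delta/m<\delta$ in place of $\delta$, and use $\ell_s(\bar a)\ge0$. ∎

The remaining two results concern the algorithm exactly as printed in [1].

**Theorem 2.** *Under the Printed rule, with any learning rates, $R_t\le m\,\eta(t)$ on every run, for all $t$ and $\bar a$. In particular, (1) holds with probability 1 when $m\le4$.*

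*Proof.* A step that draws $\bar a$ adds no regret. Any other step adds at most what it charges to the other $m-1$ counters. In each mini-batch, up to time $t$, these counters total at most $m-1$ before the last step, and so at most $m$ after it. ∎

**Theorem 3.** *Use the Printed rule with $\gamma_k=1$. If $\bar a$ always has loss 0 and all other actions always have loss 1, then $\mathbb E R_t\le(m-1)\ln(1+5t)$.*

*Proof.* Fix $a\ne\bar a$, and let $N_s$ count its draws in the first $s$ steps. Just before step $s$, at most one of these draws belongs to the current mini-batch. Since $\bar a$ is never charged,

$$
p_s(a)\le\frac{p_s(a)}{p_s(\bar a)}\le e^{1-N_{s-1}}.
$$

Consequently,

$$
\mathbb E_s\big[e^{N_s}-e^{N_{s-1}}\big]=p_s(a)\,(e-1)\,e^{N_{s-1}}\le e(e-1)<5.
$$

Thus $\mathbb E e^{N_t}\le1+5t$, and Jensen's inequality gives $\mathbb E N_t\le\ln(1+5t)$. Summing over the $m-1$ actions $a\ne\bar a$ completes the proof. ∎
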